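\documentclass[10pt]{amsart}
\usepackage{amssymb}
\usepackage{enumerate}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arsinh}{arsinh}
\newtheorem{Thm}{Theorem}[section]

\begin{document}
\begin{abstract}
We solve the minimum fuel problem for a rocket with unbounded acceleration travelling between two galaxies of a FLRW model, from rest to rest and between prescribed times, for every smooth positive scale factor. If the scale factor is nondecreasing and the least total acceleration is $I<N$, then $N+1$ instantaneous burns achieve the transfer with total acceleration at most $N\artanh(I/N)$. We construct examples showing that this bound is optimal for all $N$ and $I<N$, and that no bound exists for $I\geq N$. We also correct the decelerating case of a theorem of Henriques and Nat\'ario, and give smooth models in which no piecewise smooth trajectory is optimal.
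\end{abstract}
\title{The cost of finitely many burns in an expanding universe}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
Lawden's theory of optimal rocket trajectories \cite{Lawden} was carried over to general relativity by Henriques and Nat\'ario \cite{HN}. One of their two applications concerns travel between galaxies in a Friedmann-Lema\^\i tre-Robertson-Walker (FLRW) model with scale factor $R(t)$. Their Theorem~7.1 asserts that, if $\ddot R>0$ throughout the trip or $\ddot R\leq0$ throughout the trip, the cheapest trajectory is a geodesic with one instantaneous burn at each end. In this paper, we determine how much of this statement survives for a general scale factor.

Let $I$ be the least total acceleration needed for a given transfer, and $I_n$ the least total acceleration when the engine is used only for $n$ instantaneous burns. Our main result is that, whenever $\dot R\geq0$ and $I<N$,
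\begin{equation}\label{main}
I_{N+1}\leq N\artanh\frac{I}{N},
\end{equation}
and that this is the exact worst case over all expanding models (Theorems~\ref{upper} and \ref{lower}). For $I\geq N$ the worst case is infinite. Under the null energy condition, the worst case for two burns in expanding flat models is exactly $2\artanh(I/2)$ for $I<2$. Even the dominant energy condition leaves $I_{N+1}$ unbounded once $I>3N$. We do not find the exact worst case under the null energy condition for $N\geq2$, nor under the dominant energy condition.

The question of how many impulses a transfer requires goes back to Edelbaum \cite{Edelbaum}. For linear dynamics, Neustadt \cite{Neustadt} showed that the dimension of the state space is enough. Our problem becomes linear and two-dimensional at small speeds, so the gap in \eqref{main} is a relativistic effect. The theory of \cite{HN} has since been applied to the G\"odel universe and to black holes \cite{Godel, Escape}, and rockets with prescribed acceleration in FLRW models are studied in \cite{Heyl, KLJ}. We know of no result on the FLRW fuel problem beyond \cite{HN}. We borrow three ideas from other subjects: solving total variation problems one level set at a time \cite{Chambolle, CE}, systematic sampling \cite{Madow}, and the comparison of certainty equivalents \cite{Pratt}. The versions we need are proved below.

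The paper is organized as follows. In Section~\ref{profiles}, we describe a transfer by the level sets of its momentum, and in Section~\ref{solution} we use them to solve the problem. In Section~\ref{sign}, we recover the accelerating case of \cite[Theorem~7.1]{HN} and correct the decelerating case, which already fails in the Einstein-de Sitter universe. We prove \eqref{main} in Section~\ref{finite} and its optimality in Section~\ref{examples}. In Section~\ref{singular}, we show that the optimal thrust can be concentrated on a Cantor set.

We set $c=G=1$. A dot denotes $d/dt$, $H:=\dot R/R$ is the Hubble parameter, and $x\vee y:=\max\{x,y\}$. Theorem and section numbers for \cite{HN} refer to the arXiv version.

\section{Transfers and Profiles}\label{profiles}
Consider the metric $g=-dt^2+R^2(t)\gamma$ on $[t_0,t_1]\times\Sigma$, where $R$ is smooth and positive and $(\Sigma,\gamma)$ is a complete connected Riemannian manifold. (In a FLRW model $\Sigma$ has constant curvature, but we shall not need this.) Fix two galaxies, that is, two points of $\Sigma$, whose distance $d$ satisfies
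\[
0<d<\eta:=\int_{t_0}^{t_1}\frac{dt}{R}.
\]
A {\bf transfer} is a continuous, piecewise smooth, future-directed timelike curve from the first galaxy at time $t_0$ to the second at time $t_1$. Its unit tangent $U$ is taken to be $\partial_t$ before $t_0$ and after $t_1$, and a discontinuity of $U$ is called a {\bf burn}. The {\bf cost} is $\int|\nabla_UU|\,d\tau$ plus the sum of the hyperbolic angles of the burns. By the rocket equation \cite[Theorem~2.1]{HN}, it equals the exhaust speed times the logarithm of the mass ratio. We write $I(d)$ for the infimum of the cost, and $I_n(d)$ for the infimum over transfers which are in free fall apart from at most $n$ burns.

Let $w\geq0$ be the hyperbolic angle between $U$ and $\partial_t$, let $v:=\tanh w$, and define the {\bf momentum} $p:=R\sinh w$. For $s\geq0$ and $r>0$, set
\[
\phi_s(r):=\frac1{\sqrt{r^2+s^2}},\qquad \psi_s(r):=-\phi_s'(r)=\frac{r}{(r^2+s^2)^{3/2}},
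\]
so that
\begin{equation}\label{layers}
w=\int_0^p\phi_s(R)\,ds,\qquad \frac vR=\int_0^p\psi_s(R)\,ds.
\end{equation}

The vector field $Y:=R\,\partial_t$ satisfies $\nabla Y=\dot R\,\mathrm{Id}$. Writing $E:=-g(Y,U)=R\cosh w$ and $p^2=E^2-R^2$, we obtain
\[
p\,\frac{dp}{d\tau}=-E\,g(Y,\nabla_UU).
\]
The part of $Y$ orthogonal to $U$ has norm $p$, and so $|\nabla_UU|\geq\phi_p(R)\,|dp/d\tau|$ almost everywhere. By the triangle inequality in hyperbolic space, a burn costs at least $|w_+-w_-|$. Therefore the cost is at least $\int\phi_p(R)\,|dp|$, taken along the graph of $p$ with its jumps filled in by vertical segments. Equality holds for motion in a fixed direction along a geodesic of $\Sigma$.

Define a {\bf profile} to be a family of compact intervals
\[
A_s=[a(s),b(s)]\subset[t_0,t_1]\qquad(0<s<\bar p<\infty)
\]
with $A_{s'}\subset A_s$ for $s<s'$. We put $A_s=\emptyset$ for $s\geq\bar p$, and identify profiles which agree for almost every {\bf level} $s$. The momentum $p(t)$ of a profile is the measure of $\{s:t\in A_s\}$, and $w,v$ are given by \eqref{layers}. Its cost and its length are
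\begin{align*}
C&:=\int_0^{\bar p}\big[\phi_s(R(a(s)))+\phi_s(R(b(s)))\big]\,ds,\\
L&:=\int_0^{\bar p}\!\int_{A_s}\psi_s(R)\,dt\,ds=\int_{t_0}^{t_1}\frac vR\,dt.
\end{align*}
Its number of burns is the number of values taken by $a$ plus the number of values taken by $b$.

Given a transfer, let $A_s$ be the smallest closed interval containing $\{p>s\}$. The filled graph of $p$ crosses the level $s$ upwards at time $a(s)$ and downwards at time $b(s)$. By the one-dimensional area formula, this profile costs no more than the transfer. It has no more burns if the transfer is otherwise in free fall. Its momentum is at least that of the transfer, and so $L\geq d$.

Conversely, take a profile with $n$ burns and $L\geq d$, and lower $\bar p$ until $L=d$. Flying with this momentum along a minimizing geodesic of $\Sigma$ gives a transfer with at most $n$ burns and cost at most $C$. Finally, for an arbitrary profile, rounding $a$ down and $b$ up to a fine grid does not decrease $L$ and changes $C$ arbitrarily little. This proves the following.

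\begin{Thm}\label{reduction}
$I(d)$ is the infimum of $C$ over all profiles with $L\geq d$, and $I_n(d)$ is the infimum over those with at most $n$ burns.
\end{Thm}

We call a profile {\bf optimal} if $L\geq d$ and $C=I(d)$. Note that
\begin{equation}\label{pbound}
\bar p\leq(\max R)\sinh C,
\end{equation}
so that $I(d)\to\infty$ as $d\to\eta$. If $\dot R\geq0$, we can always take $b\equiv t_1$, since this does not decrease $L$ and increases neither $C$ nor the number of burns.

\section{Exact Solution}\label{solution}
For $\mu>0$ and $s\geq0$, define $G_s(\emptyset):=0$ and
\[
G_s([a,b]):=\mu\int_a^b\psi_s(R)\,dt-\phi_s(R(a))-\phi_s(R(b)).
\]
For $r,r'$ in the range of $R$, the ratio $\psi_s(r)/\phi_s(r')$ is bounded by a constant times $(1+s^2)^{-1}$. Hence $\emptyset$ is the only maximizer of $G_s$ for large $s$ (locally uniformly in $\mu$), and for all $s$ if $\mu$ is small. Every profile satisfies
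\begin{equation}\label{dual}
\mu L-C=\int_0^\infty G_s(A_s)\,ds\leq M(\mu):=\int_0^\infty\max_A G_s(A)\,ds.
\end{equation}
To obtain equality, we must show that the maximizers at different levels are nested.

Fix $0\leq s<s'$. The function
\begin{equation}\label{ratio}
k(r):=\frac{\psi_{s'}(r)}{\psi_s(r)}=\left(\frac{r^2+s^2}{r^2+s'^2}\right)^{3/2}
\end{equation}
has positive derivative for $r>0$. In terms of the positive measure $\nu:=k(0)\delta_0+k'(c)\,dc$ on $[0,\infty)$, we have
\begin{equation}\label{mixture}
\psi_{s'}(r)=\int\psi_s(r)\mathbf 1_{\{r>c\}}\,d\nu(c),\qquad \phi_{s'}(r)=\int\phi_s(r\vee c)\,d\nu(c),
\end{equation}
the second identity being the integral of the first. For a nonempty interval $A'=[a',b']$, it follows that $G_{s'}(A')$ is the $\nu$-integral of
\[
\mu\int_{A'}\psi_s(R)\mathbf 1_{\{R>c\}}\,dt-\phi_s(R(a')\vee c)-\phi_s(R(b')\vee c).
\]
This is negative for $c\geq\max_{A'}R$. For smaller $c$, it is at most $G_s(B_c)$, where $B_c$ is the smallest closed interval containing $A'\cap\{R>c\}$. Indeed, the values of $R$ at the endpoints of $B_c$ are $R(a')\vee c$ and $R(b')\vee c$. Consequently,
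\begin{equation}\label{negative}
G_s(B)\leq0\ \text{ for all intervals }B\subset A'\quad\Longrightarrow\quad G_{s'}(A')<0.
\end{equation}

Assume for now that $R$ is not affine on any interval. Let $A$ maximize $G_s$, and let $A'=[a',b']\neq\emptyset$ maximize $G_{s'}$. We claim that $A'\subset A$.

Suppose first that $A\cap A'=\emptyset$. For any interval $B\subset A'$, the value of $G_s$ on the convex hull of $A\cup B$ is at least $G_s(A)+G_s(B)$, and so $G_s(B)\leq0$. Then \eqref{negative} gives $G_{s'}(A')<G_{s'}(\emptyset)$, which is impossible. Hence $A=[a,b]$ meets $A'$.

Suppose next that $a'<a$, so that $a\leq b'$. For $u\in[a',a]$, the maximality of $A$ gives
\[
\Delta_s(u):=\mu\int_u^a\psi_s(R)\,dt-\phi_s(R(u))+\phi_s(R(a))=\int_u^a(\mu-\dot R)\psi_s(R)\,dt\leq0.
\]
In particular, $R<R(a)$ on $[a',a)$. Since $G_s(A)\geq0$, we have $t_0<a<b$, and so $\dot R(a)=\mu>0$. For $c<R(a)$, let $u_c:=\inf\{t\geq a':R(t)>c\}$. Using the maximality of $A'$, and then \eqref{mixture} as above, we find
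\[
0\leq G_{s'}(A')-G_{s'}([a,b'])=\Delta_{s'}(a')\leq\int_{[0,R(a))}\Delta_s(u_c)\,d\nu(c)\leq0.
\]
Thus $\Delta_s(u_c)=0$ for almost every $c<R(a)$. For $c$ near $R(a)$, the map $c\mapsto u_c$ is the local inverse of $R$. So $\Delta_s$ vanishes on an interval, where $\dot R\equiv\mu$, contrary to our assumption. Therefore $a'\geq a$. Reversing time gives $b'\leq b$, and the claim is proved.

Any choice of maximizers is then a profile attaining equality in \eqref{dual}. The maximizer is unique except at the countably many levels where this monotone family jumps. Where it is unique, it varies continuously with $\mu$, by compactness. By dominated convergence, the length $L_\mu$ of this profile is continuous in $\mu$, and it vanishes for small $\mu$. Comparison with a profile of length $L'$ and cost $C'$ gives $L_\mu\geq L'-C'/\mu$, whence $L_\mu\to\eta$ as $\mu\to\infty$. So $L_\mu=d$ for some $\mu$.

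For a general $R$, take polynomials $R_i$ of degree at least $2$ converging uniformly to $R$. Let $\mu_i$ and $C_i$ be the multipliers and costs of the corresponding profiles of length $d$. Fix a profile with $L'>d$, and let $L_i',C_i'$ be its length and cost for $R_i$. By \eqref{dual},
\[
C_i+\mu_i(L_i'-d)\leq C_i'.
\]
Hence $C_i$ and $\mu_i$ are bounded, and so is $\bar p_i$, by \eqref{pbound}. Helly's selection theorem and dominated convergence yield a limit $\mu$ and a limit profile of length $d$ attaining equality in \eqref{dual} for $R$. Here $\mu>0$, because $d>0$.

Once a profile of length $d$ attains equality in \eqref{dual}, every optimal profile must have $L=d$ and must maximize $G_s$ for almost every $s$. This applies to the profile of any transfer of cost $I(d)$. The momentum of that transfer is at most that of its profile and covers a length at least $d$, so the two agree almost everywhere. We have established the following.

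\begin{Thm}\label{exact}
For every smooth positive $R$ and every $0<d<\eta$, an optimal profile exists, and
\[
I(d)=\max_{\mu>0}\,\big(\mu d-M(\mu)\big).
\]
In particular, $I$ is convex and continuous. If $R$ is not affine on any interval, the optimal profile is unique, and every transfer of cost $I(d)$ has the same momentum almost everywhere.
\end{Thm}

\section{Accelerating and Decelerating Universes}\label{sign}
We have
\[
\frac{\partial G_s}{\partial a}=(\dot R(a)-\mu)\,\psi_s(R(a)),\qquad\frac{\partial G_s}{\partial b}=(\dot R(b)+\mu)\,\psi_s(R(b)),
\]
and the signs of these derivatives do not depend on $s$. A nonempty maximizer has $a<b$, so each of its endpoints is a local maximum in the corresponding variable.

If $\ddot R>0$, there are no interior local maxima, and so $[a,b]=[t_0,t_1]$. If $\ddot R<0$, there is only one local maximum in each variable. If $\dot R$ is positive, first strictly decreasing and then strictly increasing (as in the flat model with dust and $\Lambda>0$), then $b=t_1$, and there is at most one local maximum $a\in[t_0,t_1)$. In all three cases the nonempty maximizer is the same at every level, which gives the next statement.

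\begin{Thm}\label{two}
In each of the three cases above, the optimal profile has two burns. With $\mu$ the maximizer in Theorem~\ref{exact}:
\begin{enumerate}[(a)]
\item if $\ddot R>0$, they occur at $t_0$ and $t_1$;
\item in the other two cases, the first occurs at the earliest time with $\dot R\leq\mu$, and the second at the latest time with $\dot R\geq-\mu$.
\end{enumerate}
\end{Thm}

Part (a) is due to \cite{HN}. Part (b) allows the rocket to wait before leaving, as is familiar in Newtonian problems \cite{LH}, and this does happen. Take the Einstein-de Sitter universe $R=t^{2/3}$, with $t_0=1$ and $t_1=1000$. Free fall with momentum $p$ on $[a,t_1]$ gives
\[
\lim_{p\to0}\frac CL=\frac{a^{-2/3}+10^{-2}}{3\,(a^{-1/3}-10^{-1})}.
\]
This equals $101/270$ for $a=1$, and $1/6$ for $a=125$. For nearby galaxies, then, the geodesic joining the endpoints costs more than twice the minimum, and \cite[Theorem~7.1]{HN} is false in the case $\ddot R\leq0$.\footnote{The cause is a sign in the use of Stokes' theorem. In the notation of \cite[Section~7]{HN}, for curves along which $r$ increases, $-\int_{c^+}\dot R\,dr+\int_{c^-}\dot R\,dr$ equals $-\int_\Delta K$ rather than $\int_\Delta K$.}

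\section{Finitely Many Burns}\label{finite}
Assume that $\dot R\geq0$, and consider a profile with $b\equiv t_1$. Let $R_1:=R(t_1)$ and $\sigma:=R/R_1\in(0,1]$, and define
\[
z(t):=\arsinh\frac{p}{R}+\arsinh\frac p{R_1},\qquad j(t):=\int_0^{p(t)}\big[\phi_s(R(a(s)))+\phi_s(R_1)\big]\,ds.
\]
Thus $j(t)$ is the cost incurred up to time $t$, including the final braking that it makes necessary. It is nondecreasing and right-continuous, with $j(t_1)=C$. From $\sinh(z-w)=\sigma\sinh w$ we obtain
\[
v=f_\sigma(z):=\frac{\sinh z}{\cosh z+\sigma}.
\]
This function vanishes at $0$ and is increasing and concave on $[0,\infty)$, since
\[
f_\sigma'=\frac{1+\sigma\cosh z}{(\cosh z+\sigma)^2},\qquad f_\sigma''=-\frac{(2-\sigma^2+\sigma\cosh z)\sinh z}{(\cosh z+\sigma)^3}.
\]
By \eqref{layers} and Fubini's theorem,
\begin{equation}\label{drag}
j(t)-z(t)=\int_0^{p(t)}\!\int_{a(s)}^t\psi_s(R)\dot R\,dt'\,ds=\int_{t_0}^tHf_\sigma(z)\,dt'.
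\end{equation}
We will replace $j$ by a random staircase, with steps large enough that the average speed is never below the original one.

We start with an inequality. Let $h>0$ and $\kappa:=(\tanh h)/h$. If a random variable $Z$ takes values in $[c,c+h]$, with $c\geq0$, then
\begin{equation}\label{average}
\bbE f_\sigma(Z)\geq f_\sigma(\kappa\,\bbE Z)\qquad(0\leq\sigma\leq1).
\end{equation}
To prove this for $\sigma=0$, write $\bbE Z=c+\lambda h$. By concavity,
\[
\bbE\tanh Z\geq(1-\lambda)\tanh c+\lambda\tanh(c+h)=:\tanh\zeta(c).
\]
Regard $\zeta$ as a function of $c$, with $\lambda$ fixed. Then $\zeta(0)\geq\lambda\tanh h=\kappa\lambda h$, and differentiation gives
\begin{align*}
1-\zeta'&=\frac{(\tanh\zeta-\tanh c)(\tanh(c+h)-\tanh\zeta)}{1-\tanh^2\zeta}\\
&=\frac{\sinh(\zeta-c)\sinh(c+h-\zeta)}{\cosh c\,\cosh(c+h)}\leq\frac{\cosh h-1}{2\cosh h}.
\end{align*}
Hence $\zeta'\geq\tanh h/(2\tanh\frac h2)\geq\kappa$, and so $\zeta(c)\geq\kappa(c+\lambda h)$, as required. For general $\sigma$, we have $f_\sigma=\Phi\circ\tanh$, where
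\[
\Phi(V):=V\cdot\frac1{1+\sigma\sqrt{1-V^2}}.
\]
Both factors are nonnegative, nondecreasing and convex on $[0,1)$, and so $\Phi$ is too. Jensen's inequality now gives $\bbE f_\sigma(Z)\geq\Phi(\bbE\tanh Z)\geq f_\sigma(\kappa\,\bbE Z)$.

Now suppose that $0<C<N$, and choose $h:=\artanh(C/N)$, so that $\kappa h=C/N$. For $\theta$ uniformly distributed in $[0,1)$, set
\[
j_\theta(t):=h\left\lfloor\frac{Nj(t)}{C}+\theta\right\rfloor.
\]
Then $\kappa\,\bbE j_\theta=j$ and $j_\theta(t_1)=Nh$. Moreover, $j_\theta$ has at most $N$ jumps, counting a nonzero initial value as a jump. At each jump, raise the momentum until $z$ has increased by the size of the jump. Keep the momentum constant in between, and brake at $t_1$. This defines a profile with at most $N+1$ burns and cost $Nh$, whose functions $z_\theta$ and $j_\theta$ satisfy \eqref{drag}.

We first bound the spread of $z_\theta$. For $\theta>\theta'$, the function $y:=(j_\theta-z_\theta)-(j_{\theta'}-z_{\theta'})$ is Lipschitz, vanishes at $t_0$, and satisfies
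\[
\dot y=H\big(f_\sigma(z_\theta)-f_\sigma(z_{\theta'})\big),\qquad z_\theta-z_{\theta'}=(j_\theta-j_{\theta'})-y.
\]
Since $0\leq j_\theta-j_{\theta'}\leq h$, we have $\dot y\geq0$ where $y<0$, and $\dot y\leq0$ where $y>h$. Therefore $0\leq y\leq h$, and so
\begin{equation}\label{spread}
|z_\theta-z_{\theta'}|\leq h.
\end{equation}
This also shows that $z_\theta(t)$ is a difference of monotone functions of $\theta$, so the averages below are well defined.

Next, we bound the mean. By \eqref{drag}, the function $\xi:=\kappa\,\bbE z_\theta-z$ is Lipschitz and vanishes at $t_0$. Since $f_\sigma$ is concave, $f_\sigma(0)=0$ and $\kappa<1$,
\[
\dot\xi=H\big(f_\sigma(z)-\kappa\,\bbE f_\sigma(z_\theta)\big)\geq H\big(f_\sigma(z)-f_\sigma(z+\xi)\big).
\]
So $\dot\xi\geq0$ where $\xi<0$, which forces $\xi\geq0$. Together with \eqref{average} and \eqref{spread}, this gives
\[
\bbE v_\theta\geq f_\sigma(\kappa\,\bbE z_\theta)\geq f_\sigma(z)=v
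\]
at every time. Integrating against $dt/R$, we see that $L_\theta\geq L$ for some $\theta$. Applied to an optimal profile, this proves \eqref{main}.

For two burns, we can do better if $\dot R>0$ and $\dot H\leq0$. Define $\mu$ by
\[
\frac1\mu:=\max_a\ \frac{\int_a^{t_1}R^{-2}\,dt}{R(a)^{-1}+R_1^{-1}}.
\]
Then $G_0\leq0$ on all intervals. By \eqref{negative} we have $M(\mu)=0$, and so $I(d)\geq\mu d$. Consider free fall with momentum $p$ on $[a,t_1]$, where $a$ attains the maximum. Its cost is $C=w_a+w_1$, where $w_a,w_1$ are the initial and final values of $w$, and its length is
\[
L=\int_{R(a)}^{R_1}\frac1H\,\frac{p\,dR}{R^2\sqrt{R^2+p^2}}.
\]
For $R(a)\leq r\leq R_1$,
\[
\int_r^{R_1}\frac{p\,dR}{R^2\sqrt{R^2+p^2}}=\frac{p\,(r^{-2}-R_1^{-2})}{\sqrt{1+p^2/r^2}+\cosh w_1}\geq\frac{2p}{\cosh w_a+\cosh w_1}\int_r^{R_1}\frac{dR}{R^3}.
\]
As $1/H$ is a positive nondecreasing function of $R$, it is a positive superposition of the indicator functions of the intervals $[r,R_1]$. Hence
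\[
\mu L\geq\frac{2\mu p\int_a^{t_1}R^{-2}\,dt}{\cosh w_a+\cosh w_1}=2\,\frac{\sinh w_a+\sinh w_1}{\cosh w_a+\cosh w_1}=2\tanh\frac C2.
\]
If $I(d)<2$, choosing $p$ so that $2\tanh\frac C2=I(d)$ gives $L\geq d$. We gather the two bounds.

\begin{Thm}\label{upper}
Let $N\geq1$ be an integer.
\begin{enumerate}[(a)]
\item If $\dot R\geq0$ and $I(d)<N$, then $I_{N+1}(d)\leq N\artanh(I(d)/N)$.
\item If $\dot R>0$, $\dot H\leq0$ and $I(d)<2$, then $I_2(d)\leq2\artanh(I(d)/2)$.
\end{enumerate}
\end{Thm}

\section{Lower Bounds}\label{examples}
We now take $\Sigma=\bbR^3$ and $\dot R>0$, and use $x:=\log R\in[0,X]$ as the time coordinate. A model is specified by an arbitrary smooth positive function $m(x)=1/\dot R$, through $dt=e^xm\,dx$. In this coordinate the cost of a profile does not depend on $m$, while
\begin{equation}\label{length}
L=\int_0^Xv\,m\,dx.
\end{equation}
The deceleration parameter is $q:=-R\ddot R/\dot R^2=m'/m$, and the Einstein equations give the density $3H^2/8\pi$ and the pressure $(2q-1)H^2/8\pi$. Hence the null energy condition is $q\geq-1$, or equivalently $\dot H\leq0$, and says that $e^xm$ is nondecreasing. The dominant energy condition is $-1\leq q\leq2$, and says in addition that $e^{-2x}m$ is nonincreasing.

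Our examples have many epochs during which a rocket can cover ground, separated by enough expansion to remove nearly all of its speed. Each burn is then useful in only one epoch. Fix $0<J\leq J'$, and set
\[
m(x):=\sum_{i=1}^n\beta(x-i\ell),\qquad X:=(n+1)\ell,\qquad\varepsilon:=e^{-\ell/2}\sinh J',
\]
where $\beta$ is one of
\[
\beta_1(y):=\delta^{-1}\mathbf 1_{[0,\delta]}(y),\qquad\beta_2(y):=2e^{-y}\mathbf 1_{[0,\infty)}(y),\qquad\beta_3(y):=2\min\{e^{2y},e^{-y}\}.
\]
We will smooth $m$ at the end. Below, $o(1)$ refers to $\ell\to\infty$ with all other parameters fixed, and is uniform over the profiles considered.

First, increase $w$ by $u:=(J-\varepsilon)/n$ at each of the times $x=i\ell$, and brake at $X$. The braking costs at most $e^{-\ell}\sinh J\leq\varepsilon$, so the total cost is at most $J$. For $0\leq y\leq\ell$ we have $\sinh w(i\ell+y)\geq e^{-y}\sinh u$, and so $v(i\ell+y)\geq e^{-y}\tanh u$. This profile therefore has length
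\begin{equation}\label{good}
d_0\geq nB\tanh\frac Jn-o(1),\qquad B:=\int_0^\infty\beta(y)e^{-y}\,dy.
\end{equation}
Here $B\geq e^{-\delta}$ for $\beta_1$, and $B=1$ for $\beta_2$ and $\beta_3$.

Now consider any profile with at most $N+1$ burns and cost at most $J'$. We may take $b\equiv X$. The function $a$ takes at most $N$ values, and $w\leq J'$ throughout. Let $u_i$ be the integral of $\phi_s(R(a(s)))$ over the levels $s$ for which $a(s)$ lies in the {\bf cell} $[i\ell-\ell/2,i\ell+\ell/2)$. At most $N$ of the $u_i$ are nonzero, and $\sum u_i\leq J'$.

We estimate the contribution $L_i:=\int v(x)\beta(x-i\ell)\,dx$ of one epoch. Dividing $R$, $p$ and $s$ by $e^{i\ell}$ changes neither $w$ nor the cost, so we may assume that $R=e^y$, with $y=x-i\ell$. Discard the levels with $a(s)$ after the cell. This changes $L_i$ by at most $\int_{\ell/2}^\infty\beta=o(1)$. The levels with $a(s)$ before the cell satisfy $s\leq\varepsilon$, because $w\leq J'$. Writing $r(s):=R(a(s))\vee1$, we thus have, for all remaining levels,
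\[
\tilde u(s):=\int_0^s\phi_{s'}(r(s'))\,ds'\leq\min\{u_i+\varepsilon,\ \arsinh s\}.
\]

For $y\geq0$, it follows from \eqref{layers} that $w\leq u_i+\varepsilon$. So for $\beta_1$ we have
\[
L_i\leq\tanh u_i+o(1).
\]
For $\beta_2$, up to the error $o(1)$, \eqref{layers} bounds $L_i$ by
\begin{align*}
2\int\!\!\int_{r(s)}^\infty\frac{dR\,ds}{(R^2+s^2)^{3/2}}&=2\int\frac{\phi_s(r(s))\,ds}{r(s)+\sqrt{r(s)^2+s^2}}\\
&\leq2\int_0^{u_i+\varepsilon}\frac{d\tilde u}{1+\cosh\tilde u}=2\tanh\frac{u_i+\varepsilon}2.
\end{align*}
For $\beta_3$, we always have $L_i\leq\int\beta_3=3$. If $u_i=0$, the remaining levels give $v\leq\varepsilon e^{-y}$, and so $L_i\leq3\varepsilon+o(1)=o(1)$. Summing over $i$ and using the concavity of $\tanh$, we obtain in the three cases
\begin{equation}\label{bad}
L\leq N\tanh\frac{J'}N+o(1),\qquad L\leq2N\tanh\frac{J'}{2N}+o(1),\qquad L\leq3N+o(1).
\end{equation}

Suppose that the relevant main term in \eqref{bad} is less than $J$. Choose $\delta$ small, $n$ large, and then $\ell$ large. By \eqref{good}, $d_0$ exceeds, by a fixed positive amount, the length of every profile with at most $N+1$ burns and cost at most $J'$.

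Finally, mollify $m$ (as a function on $\bbR$) and add a small positive constant. The result is smooth and positive. These operations preserve the monotonicity of $e^xm$ for $\beta_2$ and $\beta_3$, and that of $e^{-2x}m$ for $\beta_3$. By \eqref{length}, all lengths change by at most the $L^1$ norm of the perturbation, so the gap persists. In the resulting model $I(d_0)\leq J$. Since $I$ is continuous and tends to infinity at $\eta$, there is $d\geq d_0$ with $I(d)=J$, and Theorem~\ref{reduction} gives $I_{N+1}(d)\geq J'$. This completes the proof of our lower bounds.

\begin{Thm}\label{lower}
Let $N\geq1$ be an integer and $0<J\leq J'$. In each of the following cases, there exist a smooth flat FLRW model with $\dot R>0$ and a distance $d$ such that $I(d)=J$ and $I_{N+1}(d)\geq J'$:
\begin{enumerate}[(a)]
\item $N\tanh(J'/N)<J$;
\item $2N\tanh(J'/2N)<J$, and the model is required to satisfy the null energy condition;
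\item $3N<J$, and the model is required to satisfy the dominant energy condition.
\end{enumerate}
Consequently, over all models with $\dot R\geq0$ and all distances with $I(d)=J$,
\[
\sup I_{N+1}(d)=\begin{cases}N\artanh(J/N)&\text{if }J<N,\\+\infty&\text{if }J\geq N.\end{cases}
\]
Over flat models with $\dot R>0$ satisfying the null energy condition, the corresponding supremum of $I_2(d)$ is $2\artanh(J/2)$ if $J<2$, and $+\infty$ otherwise.
\end{Thm}

\section{Singular Thrust}\label{singular}
The analysis of unbounded acceleration in \cite[Section~5]{HN} assumes that optimal trajectories are piecewise smooth. We now show that this does not follow from the smoothness of the metric, even under the dominant energy condition. We keep the coordinate $x$.

Let $p(x)$ be the distribution function of a finite positive measure whose support $F$ is nowhere dense, with $\{0,1\}\subset F\subset[0,1]$. Set $\bar p:=p(1)$, $a(s):=\inf\{x:p(x)>s\}\in F$ for $0<s<\bar p$, and $a(\bar p):=1$. Choose a smooth function $\chi\geq0$ with zero set $F$, vanishing to infinite order there and equal to $1$ on $[2,\infty)$. For $X>2$, define
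\[
\omega_s(x):=e^x\psi_s(e^x),\qquad\delta:=2\phi_{\bar p}(e^X),\qquad m(x):=1+\frac{\delta\,\chi'(x)}{\omega_{p(x)}(x)}.
\]
The function $p$ is constant on each gap of $F$. On $[0,2]$, each derivative of $1/\omega_{p(x)}(x)$ is therefore bounded independently of the gap. Since $\chi'$ vanishes to infinite order on $F$, the function $m$ is smooth. As $X\to\infty$, it tends to $1$ uniformly with all its derivatives. So for large $X$ it is positive and $|q|$ is as small as we like.

Take $\mu=1$. Since $G_s$ is strictly increasing in $b$, we need only consider
\[
G_s([a,X])=\delta\int_a^X\chi'\varrho_s\,dx-2\phi_s(e^X),\qquad\varrho_s(x):=\frac{\omega_s(x)}{\omega_{p(x)}(x)}.
\]
By \eqref{ratio}, we have $\varrho_s'<0$ on gaps where $p>s$, and $\varrho_s'>0$ on gaps where $p<s$. Let $0<s\leq\bar p$. Integrating by parts on each gap, and using $\chi=\chi'=0$ on $F$, we find
\[
\int_{a(s)}^a\chi'\varrho_s\,dx\geq0\quad\text{for }a>a(s),\qquad\int_a^{a(s)}\chi'\varrho_s\,dx\leq0\quad\text{for }a<a(s).
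\]
The gaps are dense, so both inequalities are strict unless $s$ is one of the countably many values of $p$ on the gaps. Thus $[a(s),X]$ maximizes $G_s$ among nonempty intervals, and does so uniquely for almost every $s\leq\bar p$.

By the choice of $\delta$, we have $G_{\bar p}([1,X])=0$, and hence $G_{\bar p}\leq0$ on all intervals. For $s>\bar p$, \eqref{negative} shows that $\emptyset$ is the only maximizer. For $s<\bar p$, it shows that $\max G_s>0$, since otherwise $G_{\bar p}([1,X])$ would be negative. So the profile $[a(s),X]$ is the only one attaining equality in \eqref{dual}. As in Section~\ref{solution}, it is the unique optimal profile for its own length, and any optimal transfer has momentum $p$ almost everywhere.

The momentum of a transfer is piecewise Lipschitz, while the Cantor function is not. We arrive at the following result.

\begin{Thm}\label{cantor}
For every $p$ as above, there exist a smooth expanding flat FLRW model satisfying the dominant energy condition, and a distance $d$, whose unique optimal profile has momentum $p(\log R)$ until the final braking. If $p$ is the Cantor function, then no piecewise smooth transfer is optimal.
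\end{Thm}

\section{Conclusions}
For rest-to-rest transfers between galaxies, with prescribed times and unbounded acceleration, the minimum cost can be found one momentum level at a time (Theorem~\ref{exact}). Two burns suffice if $\ddot R$ has a fixed strict sign, although the rocket may have to wait when $\ddot R<0$ (Theorem~\ref{two}). For general expanding models, no fixed number of burns is optimal, and the worst-case cost of $N+1$ burns is $N\artanh(I/N)$ for $I<N$ and infinite otherwise (Theorems~\ref{upper} and \ref{lower}). The optimal thrust can even be singular continuous before the final braking (Theorem~\ref{cantor}). For expanding flat models satisfying the null energy condition and $I<2N$, the worst case is at least $2N\artanh(I/2N)$. We have shown that this value is exact for $N=1$, and we leave open whether it is exact for $N\geq2$.

\end{document}
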